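# Forbidden Projections and Certificates of Non-Membership for Read-Once Functions over Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_B(n)$ be the number of values needed, in the worst case, to prove that an $n$-variable Boolean function is not read-once over a finite basis $B$. We study this quantity for all finite bases. Our main tool is a structure theorem: every sufficiently large minimal read-many function is obtained from a function of boundedly many variables by flipping its values on two antipodal strings. We deduce that $M_B(n)$ is bounded if and only if $B$ is monotone, affine, or equivalent to $\{\&,\vee,\neg\}$. For every other basis it is at least linear, and it lies between $\Omega(n^{d-1})$ and $O(n^d)$, where $d$ is the largest number such that $x_1\dots x_d\vee\overline x_1\dots\overline x_d$ is read-once. The exponent need not be an integer: for all $d\ge3$ and $q>d^2$ we construct a basis with $M_B(n)=\Theta(n^{d-d/q})$.

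**Keywords:** certificate of non-membership, read-once function, forbidden projection.

## 1 Introduction

Alice and Bob have agreed on a finite set $B$ of gates, called a *basis*. Alice claims that a certain function $f$ of $n$ variables is *read-many* over $B$: every formula for $f$ built from these gates repeats a variable. Bob can look up values of $f$. He accepts the claim once the values he has seen fit no *read-once* function, that is, no formula without repetitions. The strings that Alice tells him to look up form a *certificate of non-membership*. Let $M_B(n)$ be the number of strings she needs in the worst case. How does this number depend on the gates?

Chistikov, Fedorova, and Voronenko [4] found its order of growth for two bases. In both cases a list of all minimal read-many functions was available. In this paper we describe the large minimal read-many functions over every finite basis, and we use the description to study $M_B(n)$ in general.

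**Related work.** For the standard basis $B_0=\{\&,\vee,\neg\}$, it is shown in [4] that $M_{B_0}(n)\le6$. For $B^{(s)}=B_0\cup\{x_1\dots x_s\vee\overline x_1\dots\overline x_s\}$, the same paper proves the lower bound $\Omega(n^{s-1})$ and matches it for $s=2$. It asks whether $M_B(n)$ is unbounded for the other minimal extensions of $B_0$, and what happens for monotone bases.

Voronenko [18] obtained $\Theta(n)$ for one family of these extensions. Kaftan [8] proved logarithmic lower bounds for the remaining ones, in which a monotone function is added to $B_0$. For the basis of all functions of $l$ variables, Voronenko and Kaftan [19] gave a polynomial upper bound of degree at most $l$. By a theorem of Hegedűs [7], certificate size also governs the query complexity of exact learning.

The minimal read-many functions were listed by Stetsenko [16] for $B_0$ and by Peryazev [11] for the basis of all two-variable functions. Further bases were treated by Kirichenko, Peryazev, and Sharankhaev [9, 12, 14, 15]. We have not been able to consult all of this literature, but we know of no description that covers every basis. Volkovich [17] showed that arithmetic read-once formulas over large fields are characterized by their three-variable restrictions, and that no such local characterization exists in the Boolean case. Our structure theorem identifies all obstructions to locality. It is analogous to results on prime graphs and relational structures [5, 6, 13].

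**Our contribution.** In section 3 we prove the structure theorem. It shows that the minimal read-many functions over any finite basis fall into finitely many explicit series, with finitely many exceptions.

In section 4 we determine which bases have bounded certificates. All monotone bases do, which answers the second question of [4]. Whenever $M_B(n)$ is unbounded, it is $\Omega(n)$. This improves the bounds of [8] exponentially and is tight for the bases considered there. For every basis we determine $M_B(n)$ up to a factor of $O(n)$.

In section 5 we show that the remaining interval contains infinitely many different orders of growth. We construct bases for which $M_B(n)$ has an exact fractional exponent, the smallest example being $\Theta(n^{2.7})$. Section 6 gives consequences for learning and lists open problems.

## 2 Definitions and Notation

Formulas may contain the constants 0 and 1, and irrelevant variables do not affect whether a function is read-once. We write $\mathrm{ROF}[B]$ for the class of read-once functions over $B$. Throughout, $l\ge2$ is an upper bound on the fan-in of $B$, and $\mathcal R_l$ is the class of read-once functions over the basis of all functions of at most $l$ variables.

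Let $A$ be a set of variables of $f$, and let $\alpha$ assign constants to the others. The resulting function $f_\alpha$ is a *projection* of $f$ on $A$. Its variables keep their names. The projection is *proper* if at least one variable is assigned. A read-many function is *minimal* if all its proper projections are read-once.

Two functions are *similar* if they differ by a permutation of variables and by negations of inputs and output. A function is *unate* if it is similar to a monotone one. It is *sensitive* to a variable at a string if flipping that variable changes its value. A string is *between* two strings if it agrees with them wherever they agree. We write $\mathbf 0$, $\mathbf 1$, $\mathbf e_i$ for the constant strings and the unit vectors, and $|\alpha|$ for the number of ones in $\alpha$.

A set $S$ of strings is a *certificate* for $f$ if no function in $\mathrm{ROF}[B]$ agrees with $f$ on $S$. Its least size is $M_B(f)$, and $M_B(n)$ is the maximum over read-many functions of $n$ variables. A certificate for a projection of $f$ yields one for $f$, and irrelevant variables do not change $M_B(f)$. Hence $M_B(n)$ is also the maximum over *minimal* read-many functions of at most $n$ variables.

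Stetsenko's three infinite series are
$$
\begin{aligned}
h_{\mathsf t}^{(n)}&=x_1\dots x_n\vee\overline x_1\dots\overline x_n,\\
h_{\mathsf m}^{(n)}&=x_1(x_2\vee\dots\vee x_n)\vee x_2\dots x_n,\\
h_{\mathsf d}^{(n)}&=x_1(x_2\vee x_3\dots x_n)\vee x_2\overline x_3\dots\overline x_n .
\end{aligned}
$$
They are the functions $0$, $x_1$, and $x_1x_2$ with two antipodal values flipped. By *Peryazev's theorem* ([11]; see [4, section 4]), a function of more than five variables that is outside $\mathcal R_2$, and whose proper projections are all in $\mathcal R_2$, is similar to one of these.

A non-constant read-once function is represented by a *tree*. Its leaves are distinct variables. Each gate is a projection of a basis function and has between 2 and $l$ children. If negation is read-once, then the edges and the output may carry negations.

A set $A$ of variables is a *module* of $f$ if $f=F(\sigma(x_A),x_{\overline A})$ for some Boolean functions $F$ and $\sigma$. The leaves below any node of a tree form a module. Adding or removing irrelevant variables preserves modules. We use three standard facts, of which the third is due to Ashenhurst [1].

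- **(M1)** $A$ is a module if and only if all non-constant projections on $A$ are equal up to negation. Equivalently, there are at most two different projections on the complement of $A$.
- **(M2)** If $A$ is a module of $f$, then $A\cap J$ is a module of every projection of $f$ on $J$.
- **(M3)** Suppose that $f$ depends on all its variables, and that $A,A'$ are modules with $A\cap A'$, $A\setminus A'$, $A'\setminus A$ non-empty. Then $A\cup A'$ and $A\setminus A'$ are modules.

A function of $n\ge3$ variables is *prime* if it has no module $A$ with $2\le|A|<n$. A prime function depends on all its variables, and it lies in $\mathcal R_l$ only if $n\le l$.

## 3 Forbidden projections for arbitrary bases

**Theorem 1.** *For every $l\ge2$ there are constants $K_0$ and $n_0$ with the following property. Every minimal read-many function of $n>n_0$ variables over a basis of fan-in at most $l$ is similar to*
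$$g(x_1,\dots,x_{K_0})\oplus h_{\mathsf t}^{(n)}(x_1,\dots,x_n)$$
*for some function $g$.*

**Corollary.** *For every finite basis, the number of pairwise non-similar minimal read-many functions of $n$ variables is bounded independently of $n$.*

The proof distinguishes two cases. Either two small projections occur far apart, with no occurrence of either in between, or this never happens. The first case forces the stated form. In the second case small projections can be merged, and their decompositions combine into a decomposition of the whole function. We begin with two simple facts.

**Lemma 1.** *A minimal read-many function of at least three variables is prime.*

*Proof.* Such a function $f$ depends on all its variables. Suppose that $A$ is a module with $2\le|A|<n$. Write $f=F(\sigma,x_{\overline A})$, where $\sigma$ is a non-constant projection on $A$. Fix all variables of $A$ but one, $x_i$, so that $\sigma$ becomes a literal $\lambda(x_i)$. The functions $\sigma$, $\lambda$, and $F(\lambda(x_i),x_{\overline A})$ are proper projections of $f$, so they are read-once. Substituting $\lambda(\sigma)$ for $x_i$ in the last one gives a read-once formula for $f$, a contradiction. □

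**Lemma 2.** *If more than $l$ of the $n$ variables are irrelevant to $g$, then $g\oplus h_{\mathsf t}^{(n)}\notin\mathcal R_l$.*

*Proof.* Let $A$ contain a variable $z$ irrelevant to $g$, with $2\le|A|<n$. Setting the variables outside $A$ to 0 gives a projection that is sensitive to $z$ exactly at $\mathbf 0$ and $\mathbf e_z$. Setting them to 1 gives one that is sensitive to $z$ exactly at $\mathbf 1$ and $\mathbf 1\oplus\mathbf e_z$. By (M1), $A$ is not a module. So in a tree all such variables $z$ would be children of the root. □

Let $I$ be a set of $k\ge1$ variables of $f$, and let $\alpha\neq\beta$ be assignments to the others. We call $(\alpha,\beta)$ a *gap* of *width* $k$ if $f_\gamma\notin\{f_\alpha,f_\beta\}$ for all $\gamma$ strictly between $\alpha$ and $\beta$. Its *length* is the Hamming distance between $\alpha$ and $\beta$. The next two lemmas deal with long gaps.

**Lemma 3.** *Let $h\in\mathcal R_l$ have variables $I\sqcup Y$, where $|I|=k\ge1$. Suppose that $h_y\ne h_{\mathbf 0}$ for all non-zero assignments $y$ to $Y$. Then $Y$ can be split into at most $7kl$ sequences so that setting a variable to 1 makes all later variables of its sequence irrelevant.*

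*Proof.* Take a tree of $h$ containing all variables, attaching irrelevant ones by gates that ignore them. Mark the leaves from $I$ and their ancestors. A *branch* is an unmarked subtree with a marked parent. The branches partition $Y$. By assumption, a branch takes its value at $\mathbf 0$ on no other string. So it computes a disjunction or its negation, and its variables form a valid sequence in any order.

At most $k-1$ gates have several marked children. The other marked gates form at most $2k-1$ vertical paths. Let $v_1,\dots,v_r$ be such a path, listed from the top. When the branches at $v_i$ receive values $y$, this gate applies a unary function $\tau_i(y)$ to its marked child. We have $\tau_i(y)\ne\tau_i(\mathbf 0)$ for $y\ne\mathbf 0$.

For $i<r$ the function $\tau_i(\mathbf 0)$ is not constant, since otherwise flipping a variable at $v_r$ would leave $h_{\mathbf 0}$ unchanged. Thus for $i<r$ and $y\neq\mathbf 0$, the function $\tau_i(y)$ is a constant or the negation of $\tau_i(\mathbf 0)$. The negation occurs for at most one $i<r$, because two negations would cancel.

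Set aside that gate and $v_r$. At each remaining gate of the path, setting any branch variable to 1 makes the whole subtree of the marked child irrelevant. So for each $c<l$ we may concatenate the $c$th branches of these gates from the top down. Every other branch is left as a sequence of its own. This gives at most $3l(2k-1)+l(k-1)\le7kl$ sequences. □

**Lemma 4.** *For fixed $l$ there is a non-decreasing function $K(k)$ with the following property. Suppose that all proper projections of $f$ are in $\mathcal R_l$, and that $f$ has a gap of width $k$ and length greater than $K(k)$. Then $f$ is similar to $g\oplus h_{\mathsf t}^{(n)}$, where $g$ depends on at most $K(k)$ variables.*

*Proof.* Put $C=2(7kl)^2+2$ and $K(k)=k+C2^C+l$. Let $Y$ be the set of variables on which the two ends of the gap differ. After negating variables, the ends are $\mathbf 0$ and $\mathbf 1$ on $Y$. Let $f'$ be the projection on $I\cup Y$ given by their common values. Call an assignment to $Y$ *inner* if it is not constant.

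We first show that for distinct $s,t\in Y$, at most $C-2$ variables of $Y$ remain relevant to $f'$ after setting $s=1$ and $t=0$. Apply Lemma 3 to $f'$ with $t=0$. Apply it also, with the roles of 0 and 1 exchanged, to $f'$ with $s=1$. If the claim fails, then three relevant variables share a sequence in both partitions. If two of them come in the same order in both, then the later one is irrelevant for both values of the earlier one, which is impossible. So they come in the order $u,v,w$ in the first partition and $w,v,u$ in the second. Then $v$ can matter only when $u=0$ and $w=1$. But the value of the function is preserved at each step of
$$(u,v,w)=001\to101\to110\to010\to011 .$$
Hence $v$ is irrelevant, which proves the claim.

Let $J$ be the set of those $z\in Y$ for which $f'_y\ne f'_{y\oplus\mathbf e_z}$ for some $y$ with both $y$ and $y\oplus\mathbf e_z$ inner. Such a pair lies in a subcube $s=1$, $t=0$. By the claim, for $z\in J$ the inequality $f'_y\ne f'_{y\oplus\mathbf e_z}$ holds for at least $2^{|Y|-C}$ inner strings $y$. On the other hand, for each inner $y$ it holds for at most $C$ variables $z$. Therefore $|J|\le C2^C$, and $Z=Y\setminus J$ has more than $l$ elements.

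The inner strings with given values on $J$ form a cube of dimension $|Z|\ge3$ with at most two antipodal vertices removed. This set is connected. So there is a function $g$ of $I\cup J$ that equals $f'$ whenever the $Y$-part is inner.

For $z\in Z$ we have $f'_{\mathbf 0}\ne f'_{\mathbf e_z}$. Hence $f'$ differs from $g$ on some string with $Y$-part $\mathbf 0$, and likewise on some string with $Y$-part $\mathbf 1$. Choose two such strings as close as possible. On the subcube between them, $f'$ differs from $g$ on these two strings only. By Lemma 2, this projection is not in $\mathcal R_l$. So it is not proper, and it is $f$ itself. □

Now put $k_0=\max(l,K(2))$ and $k_{i+1}=2k_i+K(2k_i)$. Call a function *tame* if each of its gaps of width $k\le2k_3$ has length at most $K(k)$. Projections of a tame function are tame.

**Lemma 5.** *Let $f$ be tame and $i\le3$. Any two projections of $f$ with at most $k_i$ variables each are projections of a common projection of $f$ with at most $k_{i+1}$ variables.*

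*Proof.* Let $I$ be the union of the two sets of variables. The given functions are projections of some projections $f_\alpha$ and $f_\beta$ on $I$. Among all assignments producing these two functions on $I$, choose $\alpha$ and $\beta$ as close as possible. Then $\alpha=\beta$, or $(\alpha,\beta)$ is a gap. Fix only the variables on which $\alpha$ and $\beta$ agree. □

We call this operation *merging*.

**Lemma 6.** *Let $f$ be tame, and suppose that $A$ is not a module of $f$. Then $f$ has a projection on a set $J$ with $|J|\le k_2$ for which $A\cap J$ is not a module.*

*Proof.* By (M1), there are non-constant projections $f_\alpha$ and $f_\beta$ on $A$ that are not equal up to negation. Choose $\alpha$ and $\beta$ as close as possible, and let $D$ be the set of variables on which they differ. Then $f_\gamma$ is constant for all $\gamma$ strictly between them.

Choose $I\subseteq A$ with $|I|\le2$ that contains a relevant variable of each of $f_\alpha$ and $f_\beta$. Extend $\alpha$ and $\beta$ to $A\setminus I$ so that both projections on $I$ are non-constant and the extensions are as close as possible. Every assignment strictly between the extensions gives a constant projection. So the extensions form a gap, and $|D|\le K(2)\le k_0$.

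Let $f'$ be the projection on $A\cup D$ given by the common values of $\alpha$ and $\beta$. Since $A$ is not a module of $f'$, there are three different projections of $f'$ on $D$. Merge them within $f'$, using Lemma 5 twice, and apply (M1). □

The last step adapts the partition that Ehrenfeucht and Rozenberg [6] associate with a prime substructure. Prime projections are used in a related way in [2, 3].

*Proof (of Theorem 1).* Put $n_0=k_4$ and $K_0=K(2k_3)$. Let $f$ be a minimal read-many function of $n>n_0$ variables. It is prime, and its proper projections are in $\mathcal R_l$. If $f$ is not tame, then Lemma 4 applies. If $f$ has no prime proper projection, then by Lemma 1 all its proper projections are in $\mathcal R_2$, and Peryazev's theorem applies.

We show that there is no other case. Suppose that $f$ is tame, and let $p$ be a prime proper projection with the largest number of variables. Denote these variables by $I=\{x_1,\dots,x_m\}$, where $3\le m\le l$. By Lemma 1, all proper projections of $f$ are in $\mathcal R_m$.

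Let $\varphi$ be a proper projection of $f$ that has $p$ as a projection, and let $z\notin I$ be a variable of $\varphi$. Say that $z$ has *color* $i\geq 1$ in $\varphi$ if some module contains $z$ and meets $I$ exactly in $x_i$. Say that $z$ has color 0 if some module contains $I$ but not $z$. By (M2), colors are inherited by projections of $\varphi$ that retain $z$ and $p$.

A relevant variable has at most one color. Otherwise (M3) would give a module meeting $I$ in exactly 2 or $m-1$ variables, although $p$ is prime. It also has at least one color. To see this, take a tree of $\varphi$ of fan-in at most $m$, and consider the least common ancestor of $I$. Since $p$ is prime, each of its children lies above at most one $x_i$. So it has exactly $m$ children, with leaf sets $L_i\ni x_i$. The variables of $L_i\setminus I$ have color $i$, and those outside $L_1\cup\dots\cup L_m$ have color 0.

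For each variable $z\notin I$ of $f$, merge $p$ with a non-constant projection on $\{z\}$. Let $c(z)$ be the color of $z$ in the resulting projection $\varphi_z$. Suppose that $\varphi$ as above has at most $k_3$ variables and depends on $z$. Merging $\varphi$ with $\varphi_z$ gives a proper projection, and the color of $z$ in it is inherited by both. So $z$ has color $c(z)$ in $\varphi$.

Put $A_i=\{x_i\}\cup c^{-1}(i)$. Let $A$ be one of the sets $A_1,\dots,A_m$, or their union. Suppose that $A$ is not a module of $f$. Merge the projection given by Lemma 6 with $p$. We obtain a projection $\varphi$ with at most $k_3$ variables, in which the variables from $A$ do not form a module. However, on the relevant variables of $\varphi$, the set $A$ coincides with some $L_i$ or with their union. This is a contradiction.

So all these sets are modules of $f$. As $f$ is prime, each $A_i$ equals $\{x_i\}$. Then their union $I$ is a module with $3\le|I|<n$, which is impossible. □

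## 4 Certificates for arbitrary bases

Let $d(B)$ be the largest $s\ge1$ such that $h_{\mathsf t}^{(s)}$ is read-once over $B$, where $h_{\mathsf t}^{(1)}\equiv1$. By Lemma 2, $d(B)\le l$.

**Theorem 2.** *Let $B$ be a finite basis, and let $d=d(B)$.*

1. *If all functions of $B$ are monotone, or all are affine, or $\mathrm{ROF}[B]=\mathrm{ROF}[B_0]$, then $M_B(n)=O(1)$.*
2. *Otherwise $M_B(n)=\Omega(n+n^{d-1})$ and $M_B(n)=O(n^d)$.*

**Corollary.** *If $B\supseteq B_0$ consists of unate functions and $\mathrm{ROF}[B]\ne\mathrm{ROF}[B_0]$, then $M_B(n)=\Theta(n)$.*

*Proof (of Corollary).* All read-once functions over $B$ are unate, so $d(B)=1$. □

For example, the basis consisting of $\&$, $\vee$, and the three-input majority has bounded certificates. Adding negation makes their size linear.

We start with the upper bounds. Theorem 1 leads us to functions
$$f(x,z)=g(x)\oplus h_{\mathsf t}^{(n)}(x,z)\tag{1}$$
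of variables $X\sqcup Z$, where $g$ depends on every variable of $X$ and $|X|\le K_0$. We assume throughout that $n$ is large. For a family $\mathcal F$ of subsets of $Z$, let $S(\mathcal F)$ consist of all strings $(x,z)$ such that the set of ones of $z$, or the set of zeros of $z$, belongs to $\mathcal F$. Then $|S(\mathcal F)|=O(|\mathcal F|)$. Call a node of a tree *pure* if all its leaves are in $Z$.

**Lemma 7.** *Let $t\in T\subseteq Z$ and $|T|\ge2$. Suppose that $\mathcal F$ contains $\varnothing$, $\{s\}$, and $\{s,t\}$ for all $s\in T$. Let $h$ be a read-once function that agrees with (1) on $S(\mathcal F)$. In any tree of $h$, if a child of the least common ancestor of $T$ has a leaf in $T$, then it is pure.*

*Proof.* All variables of $T$ are leaves, since $h$ is sensitive to them at $\mathbf 0$. Suppose that the leaf set $A$ of such a child contains some $x_i\in X$. Choose $s\in T\cap A$ and $s'\in T\setminus A$ with $t\in\{s,s'\}$.

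Setting all variables outside $A$ to 0 gives a projection of $h$ that is sensitive to $s$ at $\mathbf 0$. Now set $s'=1$ and the rest of $Z\setminus A$ to 0, and fix $X\setminus A$ so that $g$ still depends on $x_i$. This projection of $h$ is not constant, but it is not sensitive to $s$ at $\mathbf 0$. This contradicts (M1). □

**Lemma 8.** *If all functions of $B$ are monotone, then $M_B(n)=O(1)$.*

*Proof.* A large minimal read-many function $f$ is monotone, since otherwise it has the read-many projection $\overline x_i$. At each of its two flipped strings, $f$ is sensitive to all of $Z$. By monotonicity, these strings are constant on $Z$. So $f$ can be brought to the form (1) by negating only variables from $X$, and this does not affect pure subtrees.

Take $T\subseteq Z$ with $|T|=l+1$, and let $\mathcal F$ consist of the subsets of $T$ of size at most 2. Suppose that a read-once function agrees with $f$ on $S(\mathcal F)$. By Lemma 7, its tree has a pure node above two variables $s,t\in T$. This node computes a monotone function $\sigma$ that is sensitive to $s$ at $\mathbf 0$ and to $t$ at $\mathbf 1$. Thus $\sigma(\mathbf e_s)=1$ and $\sigma(\mathbf 1\oplus\mathbf e_t)=0$, although $\mathbf e_s\le\mathbf 1\oplus\mathbf e_t$. □

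**Lemma 9.** *If negation is read-once over $B$, then $M_B(n)=O(n^{d})$, where $d=d(B)$.*

*Proof.* Similarity preserves $M_B(f)$, so we may assume (1). Fix $t\in Z$. Let $\mathcal F$ consist of all sets of size at most $d$ and all pairs containing $t$. Suppose that a read-once function $h$ agrees with $f$ on $S(\mathcal F)$. By Lemma 7 with $T=Z$, its tree has a pure node with at least two leaves.

The function $\sigma$ of this node is sensitive to its variables at $\mathbf 1$. So it takes the value $\sigma(\mathbf 0)$ on some non-zero string. Let $\gamma$ be such a string with the fewest ones. The projection of $\sigma$ between $\mathbf 0$ and $\gamma$ is similar to $h_{\mathsf t}^{(|\gamma|)}$, so $|\gamma|\le d$. Extend $\gamma$ by zeros to all variables. Then $\gamma\in S(\mathcal F)$ and $h(\gamma)=h(\mathbf 0)$, but $f(\gamma)\ne f(\mathbf 0)$. □

We now turn to the lower bound.

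**Lemma 10.** *If $\mathrm{ROF}[B]\supsetneq\mathrm{ROF}[B_0]$, then $M_B(h_{\mathsf m}^{(n)})=\Omega(n)$.*

*Proof.* We first find a read-once *switch* $\mu(u,v;c_1,\dots,c_r)$ with
$$\mu(u,v;\mathbf 0)=u\vee v,\qquad\mu(u,v;\mathbf 1)=uv.$$
Take a function in $\mathrm{ROF}[B]\setminus\mathrm{ROF}[B_0]$. If it is unate, then by [4, Lemma 2] a similar function has both projections $u\vee v$ and $uv$. Fix the variables on which the two assignments agree, and negate the others where needed. If it is not unate, we obtain in the same way a function $\eta$ with $\eta(u;\mathbf 0)=u$ and $\eta(u;\mathbf 1)=\overline u$. Then $\eta(\eta(u;c)\vee\eta(v;c');c'')$ is a switch.

Let $f(x,z)=h_{\mathsf m}^{(n+1)}(x,z)$, where $x$ is a single variable. Thus $f=x$ unless $z$ is constant. Let $|S|\le\varepsilon n$ for a small constant $\varepsilon$, let $P$ be the set of $z$-parts of the strings in $S$, and put $m=2r+1$. Choose a largest $R\subseteq P$ for which there is a set $T$ of positions with $1\le|T|\le m|R|+1$, such that every string of $R$ is constant outside $T$.

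For each $z\in P\setminus R$, consider the positions outside $T$ that carry its less frequent value there. By the choice of $R$, any $i\geq 1$ of these sets together contain more than $mi$ positions. By Hall's theorem, we can select $m$ positions from each set, all distinct. For small $\varepsilon$, we can then greedily select for each such $z$ another $m$ positions outside $T$ that carry the opposite value.

Distribute the selected positions among disjoint sets $Z_1,\dots,Z_m$ so that every $z\in P\setminus R$ is non-constant on every $Z_i$. Add a fresh position to each $Z_i$, so that none is empty. At least $r|T|$ positions outside $T$ are still unused. Use them as the controls of a tree $\Sigma$ of switches with leaves $T$. Put
$$
\Sigma'=\mu\Bigl(\Sigma,\ \textstyle\bigwedge Z_1;\ \bigvee Z_2,\dots,\bigvee Z_{r+1}\Bigr),\qquad
h=\mu\Bigl(x,\ \Sigma';\ \textstyle\overline{\bigvee Z_{r+2}},\dots,\overline{\bigvee Z_m}\Bigr).
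$$
If $z$ is 0 outside $T$, then $h=x\,\&\bigvee T=f$. If $z$ is 1 outside $T$, then $h=x\vee\bigwedge T=f$. If $z\in P\setminus R$, then $\Sigma'=0$ and $h=x=f$. So $S$ is not a certificate. □

*Proof (of Theorem 2).* Monotone bases are covered by Lemma 8, and $B_0$ by [4, Theorem 1]. A large function of the form (1) has a non-affine proper projection. So over an affine basis, minimal read-many functions have boundedly many variables. This proves part 1.

Any other basis contains a non-monotone function and a non-affine function. These have projections $\overline x$ and a function similar to $xy$, respectively. Hence $\mathrm{ROF}[B]\supsetneq\mathrm{ROF}[B_0]$, and Lemmas 9 and 10 apply. If $d\ge2$, then $\mathrm{ROF}[B]\supseteq\mathrm{ROF}[B^{(d)}]$. For large $n$ divisible by $d$, [4, Theorem 2] now gives
$$M_B(h_{\mathsf t}^{(n)})\ge M_{B^{(d)}}(h_{\mathsf t}^{(n)})\ge\binom{n-1}{d-1}.\qquad\square$$

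## 5 Certificates with fractional exponents

**Theorem 3.** *For all integers $d\ge3$ and $q>d^2$ there is a finite basis $B\supseteq B_0$ with $d(B)=d$ and*
$$M_B(n)=\Theta\bigl(n^{\,d-d/q}\bigr).$$

**Corollary.** *For each $d\ge3$, the bases with $d(B)=d$ have infinitely many different orders of growth of $M_B(n)$. The exponent $d$ in Theorem 2 cannot be replaced by a smaller number depending only on $d$.*

Put $j=q-1$, $r=2j+1$, $N=\lceil n^{d/q}\rceil$, and $L=n/N$. Then $N^j$ and $n^{d-1}L$ both have order $n^{d-d/q}$. The basis is $B=B_0\cup\{G,H\}$, with the following two gates.

The gate $G(u,v,c)$ has $r$ *controls* $c$. It equals $G_{u+v}(|c|)$, where
$$G_0(s)=1\iff1\le s<d,\qquad G_1(s)=1\iff s\le j,\qquad G_2(s)=0\iff r-d<s<r .$$
It is self-dual, and it is monotone in $u$ and $v$. Its projections include $u\vee v$, $uv$, and the negation of $h_{\mathsf t}^{(d)}$. We shall use the following property.

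- **(P)** Start from $\mathbf 0$ or $\mathbf 1$ and flip at most $j$ controls. If at least one of $u,v$ is also flipped, or if the number of flipped controls is between 1 and $d-1$, then the value of $G$ flips.

The gate $H(x_0,u,y,w)$ has $y\in\{0,1\}^j$ and $w\in\{0,1\}^2$. It equals $x_0$ except on the *exceptional* strings, where it equals $\overline x_0$. These are
$$a=(1,0,\mathbf 0,00),\qquad b=(0,1,\mathbf 1,00),$$
and the members of
$$E=\{(0,1,y,w):|y|=j-d+1,\ |w|=1\}.$$
No two exceptional strings are adjacent, and $b$ is at distance $d$ from every member of $E$.

Say that a set of inputs of a gate *cancels* at a string $p$ if flipping all of them preserves the value. For a set $U$ of inputs, call $p$ *$U$-isolated* if no subset of $U$ of size 1 or 2 cancels at $p$. Such a string has the following properties.

- **(G)** For the gate $G$, the string $p$ is constant on the controls in $U$, by symmetry. If $u\in U$, then $p_u=G(p)$, by monotonicity. The same holds for $v$.
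- **(H)** For the gate $H$ and $|U|\ge3$, the string $p$ is exceptional and $x_0\notin U$.

To prove (H), take two inputs $k,k'\in U$ other than $x_0$. If $p$ were not exceptional, then $p\oplus\mathbf e_k$ and $p\oplus\mathbf e_k\oplus\mathbf e_{k'}$ would be adjacent exceptional strings. Moreover, $\{x_0\}$ cancels at every exceptional string.

The next two lemmas describe the possible pairs of isolated strings.

**Lemma 11.** *Let $\Gamma\in\{G,H\}$ and $|U|\ge2$. Let $p\ne p'$ be $U$-isolated strings that agree outside $U$. If $\Gamma(p)=\Gamma(p')$, then $p$ and $p'$ are at distance $d$. Otherwise $\Gamma=G$ and $\{p,p'\}=\{\mathbf 0,\mathbf 1\}$.*

*Proof.* A function of two variables has at most one isolated string, so $|U|\ge3$.

Let $\Gamma=H$. By (H), both strings are in $E\cup\{b\}$. If both were in $E$, then flipping a suitable pair of inputs on which they differ would keep $p$ in $E$, contrary to isolation. So one of them is $b$, and the claim follows.

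Let $\Gamma=G$. Suppose that $U$ contains $m\ge1$ controls, and that the other controls carry $s$ ones. By (G), each of the two strings has $s$ or $s+m$ ones among its controls.

Assume first that $p$ and $p'$ agree on $u$ and $v$. Then the corresponding $G_i$ changes its value between $s$ and $s+1$, and also between $s+m-1$ and $s+m$. If $m=1$, then $G(p)\ne G(p')$, so (G) gives $u,v\notin U$ and $|U|=1$. Hence these are two different changes. It follows that $i\neq1$, $m=d$, and $G(p)=G(p')$.

Otherwise we may assume that $G(p)=p_u=0$ and $G(p')=p'_u=1$. Sensitivity to the controls leaves the following possibilities.

- If $p_v=0$, then $p=\mathbf 0$ or $s+m=d$. If $p_v=1$, then $s+m=j+1$.
- If $p'_v=1$, then $p'=\mathbf 1$ or $s=r-d$. If $p'_v=0$, then $s=j$.

Here $p=\mathbf 0$ implies $s=0$, and $p'=\mathbf 1$ implies $s+m=r$. The case $p_v=1$, $p'_v=0$ contradicts (G). Since $j\ge d$, the only other compatible combination is $p=\mathbf 0$, $p'=\mathbf 1$. □

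**Lemma 12.** *Let $\Gamma\in\{G,H\}$, let $p,p'$ be $U$-isolated, and let $D$ be the set of inputs in $U$ on which they differ. Suppose that $|D|\ge d$ and $k^*\in D$, and that the following conditions hold.*

*(i) No $d$-subset of $U$ containing $k^*$ cancels at $p$ or at $p'$.*

*(ii) Let $\xi$ be any assignment to the inputs outside $U$ that lies between those of $p$ and $p'$. Then $\Gamma$ takes a single value $\beta(\xi)$ on all extensions of $\xi$ whose $U$-part is at distance 1 or 2 from that of $p$ or that of $p'$.*

*Then $|D|\le j+1$. Moreover, any $k\in D\setminus\{k^*\}$ and $k'\in U\setminus D$ belong to a common $d$-subset of $U$ that cancels at $p$ or at $p'$.*

*Proof.* **The gate $H$.** Both strings are exceptional, and $x_0\notin U$. Suppose that $p\in E$ and $k\in U$, and that $k'\ne k$ is any input on which $p$ and $p'$ differ. We claim that
$$p\oplus\mathbf e_k\oplus\mathbf e_{k'}\notin E.\tag{2}$$
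For $k'\in U$ this follows from isolation. For $k'\notin U$, flipping a second input of $U$ in this string preserves the value of $H$, by (ii). So a failure of (2) would give two adjacent exceptional strings.

By (2), the strings are not both in $E$. If they are $b$ and a member of $E$, then $D$ is a cancelling $d$-set, contrary to (i). So we may assume that $p'=a$.

Suppose that $p\in E$. An input $k\in U$ with $p_k=0$ could be exchanged with a one of $p$ in the same group, $y$ or $w$, contrary to (2). So $D=U$ and $|D|\le|p|\le j+1$.

Suppose that $p=b$. Then $D\subseteq\{u,y_1,\dots,y_j\}$ and $U\setminus D\subseteq\{w_1,w_2\}$. The set $D$ contains at least $d-1$ inputs $y_i$. Any $d-1$ of these, together with $w_1$ or $w_2$, cancel at $b$. If $U\ne D$, then (i) forces $k^*=u$, and the conclusion follows.

**The gate $G$.** Since $|D|\ge3$, the set $D$ contains a control $k$. By (G), we may assume that $p$ is 0 and $p'$ is 1 on all controls in $U$.

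Suppose that $u\in U$. Extend $\xi$ by the $U$-part of $p\oplus\mathbf e_k$, and let $s(\xi)$ be the number of ones among the controls of this string. By (ii), $G$ is not sensitive to $u$ there, so $\beta(\xi)=G_1(s(\xi))$. If $\beta$ differed on two adjacent assignments $\xi$, then they would differ in a control and have $s(\xi)=j$ and $j+1$. But $G$ is sensitive to $u$ when $v=0$ and $|c|=j$, and also when $v=1$ and $|c|=j+1$. So $\beta$ is constant, and $G(p)=G(p')$.

By (G), the set $D$ then consists of controls. If $G(p)=0$, then $p_u=0$, and raising a control changes the value to 1. This forces $p=\mathbf 0$. Dually, $G(p')=1$ forces $p'=\mathbf 1$. Any $d$ controls cancel at $\mathbf 0$ and at $\mathbf 1$, which contradicts (i). Thus $u\notin U$, and similarly $v\notin U$. Hence $D=U$.

Finally, suppose that $|U|\ge j+2$. For every $\xi$, an extension whose $U$-part is adjacent to that of $p$ has $|c|\le j$. An extension whose $U$-part is adjacent to that of $p'$ has $|c|\ge j+1$. By (ii), no $\xi$ has $u\ne v$, so $p_u=p_v=p'_u=p'_v$. If this value is 0, then $G$ is not sensitive to the controls at $p'$. If it is 1, the same holds at $p$. Both cases contradict isolation. □

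**Lemma 13.** $M_B(n)=O(n^{d-d/q})$.

*Proof.* By Theorem 1, it suffices to consider a function $f$ of the form (1). Fix $t\in Z$, and split $Z$ into $N$ *classes* of almost equal size. Let $\mathcal F$ consist of

- all sets of size less than $d$;
- all $d$-sets that contain $t$, or contain two variables from one class;
- all unions of $\{t\}$ with at most $j$ classes.

Then $|\mathcal F|=O(n^{d-1}L+N^j)$. Suppose that a read-once function $h$ agrees with $f$ on $S(\mathcal F)$. Take a tree of $h$ in which every gate is $G$ or $H$ with some inputs fixed. Let $\nu$ be the least common ancestor of $Z$. By Lemma 7, each child of $\nu$ is pure or has all its leaves in $X$.

Consider $\nu$ or any pure gate. Let $U$ be the set of its inputs fed by pure children. Let $p$ and $p'$ be its input strings when all variables are 0 and when all are 1. At these two assignments $h$ is sensitive to all of $Z$, so every pure node is sensitive to all its leaves. Therefore we can flip exactly a given subset of $U$ by flipping one leaf below each of its members. If a non-empty subset cancels, then the flipped leaves cannot form a set from $\mathcal F$, because the value of $f$ would change. We obtain the following.

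- **(C)** The strings $p$ and $p'$ are $U$-isolated. A $d$-subset of $U$ that cancels at $p$ or $p'$ contains neither a child above $t$ nor two children that meet the same class.

Call a pure node *odd* if its values at $z=\mathbf 0$ and $z=\mathbf 1$ differ. By Lemma 11, an odd gate is a full gate $G$ with $\{p,p'\}=\{\mathbf 0,\mathbf 1\}$, and all its children are odd. Any $d$ of its controls cancel. So by (C), none of its controls lies above $t$, and each class meets at most one of them.

Every pure node above $t$ is odd. Indeed, at the lowest counterexample we would have $p\ne p'$ with equal values. By Lemma 11, their difference would be a cancelling $d$-set containing the child above $t$.

Now consider $\nu$. Let $D\subseteq U$ be the set of its odd children, and let $k^*\in D$ be the child above $t$. It suffices to find a non-constant $z$, with set of ones in $\mathcal F$, that flips exactly the members of $D$ within $U$, relative to $z=\mathbf 0$. For such a $z$ we have $h(\mathbf 1,z)=h(\mathbf 1,\mathbf 1)$, whereas $f(\mathbf 1,z)\ne f(\mathbf 1,\mathbf 1)$.

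If $|D|<d$, take one leaf below each member of $D$. Otherwise we apply Lemma 12. Condition (i) follows from (C). To check (ii), realize $\xi$ by setting the leaves of each non-pure child of $\nu$ all to 0 or all to 1, and set the rest of $X$ to 0. Then $h$ is the output of $\nu$ or its negation. It equals $g(x)$ whenever $z$ has one or two ones, or one or two zeros. This gives (ii).

From each child in $D\setminus\{k^*\}$, descend through the inputs $u$ to a leaf, and take the class of that leaf. By Lemma 12, this gives at most $j$ classes. Let the ones of $z$ be these classes together with $t$.

At most $j$ controls of any odd gate are flipped by $z$. The chosen paths and the path from $t$ use only inputs $u$ and $v$ of odd gates. So by (P), all members of $D$ flip. By Lemma 12 and (C), the chosen classes meet no child in $U\setminus D$, so these children do not flip. Thus $z$ is as required. □

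**Remark.** The same method shows that the lower end of the interval in Theorem 2 is attained: $M_{B^{(s)}}(n)=\Theta(n^{s-1})$ for $s\ge2$. Fix $T\subseteq Z$ with $|T|=s+1$. Let $\mathcal F$ consist of all sets of size less than $s$ and all $s$-sets that meet $T$. By Lemma 7 applied to all of $Z$, some variable of $T$ has a pure parent. This gate is sensitive to all its inputs at two different strings, so it is the full gate $h_{\mathsf t}^{(s)}$. The set of all its inputs cancels, which gives a contradiction as in (C).

**Lemma 14.** $M_B(n)=\Omega(n^{d-d/q})$.

*Proof.* Since $M_B$ is non-decreasing, we may assume that $n\equiv j+1\pmod{r+1}$. Let $f(x,z)=h_{\mathsf m}^{(n+1)}(x,z)$, where $z$ assigns values to a set $Z$ of $n$ variables. Let $|S|\le\varepsilon n^{d-d/q}$ for a small constant $\varepsilon$. We construct a read-once function that agrees with $f$ on $S$. Implied constants depend only on $d$ and $q$.

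Consider the non-constant strings $z$ that occur in $S$. The *majority value* of $z$ is its more frequent value, with ties broken arbitrarily. Its *support* is the set of positions that carry the other value. The support is *short* if it has size at most $2L$, and *long* otherwise. It *splits* a set if $z$ is non-constant on that set.

**A random partition.** Order $Z$ at random. Cut it into a set $Y$ of size $j$, then $\lfloor n/2d\rfloor$ blocks of size $d$, and then blocks of size $r$, with fewer than $r$ variables left over. We make five estimates.

1. The expected number of short supports that contain $Y$ is $O(|S|N^{-j})=O(\varepsilon)$.

2. Call a short support *special* if it contains at least $j-d+1$ variables of $Y$. The expected number of special supports is $O(\varepsilon N^{d-1})$.

3. Call an $r$-block *overloaded* if it contains more than $j$ variables of some short support. The expected number of overloaded blocks is $O(|S|\,nN^{-j-1})=O(\varepsilon L)$.

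4. Call a short support *dangerous* if both of the following hold:

   - $Y$ contains at least $d-1$ of its variables, or the block of its lowest-numbered variable contains at least $d$ of them;
   - no $r$-block contains exactly one of its variables.

   For a support of size $s$, the first condition has probability $O((s/n)^{d-1})$. It is decided by revealing $Y$ and one block. Continue by repeatedly choosing an unrevealed variable of the support and revealing its block. This lasts at least $(s-j-r)/r$ rounds and reveals $o(n)$ variables. In each round, with conditional probability at least $1/3$, we find an $r$-block with exactly one variable of the support. So the support is dangerous with probability $O\bigl((s/n)^{d-1}(2/3)^{s/r}\bigr)=O(n^{1-d})$. The expected number of dangerous supports is therefore $O(\varepsilon L)$.

5. For a long support, run the same process for $\lfloor L/r\rfloor$ rounds. The support has at most $n/2$ elements, so each round finds a split $d$-block with conditional probability at least $1/5$. By the Chernoff bound, with probability $1-|S|e^{-\Omega(L)}$ every long support splits at least $L/(10r)$ of the $d$-blocks.

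By Markov's inequality, for small $\varepsilon$ we can fix a partition with the following properties. The conclusion of estimate 5 holds, and no short support contains $Y$. There are at most $N^{d-1}$ special supports. There are at most $L/(30r)$ overloaded blocks and at most $L/(30r)$ dangerous supports.

**Discarding blocks.** Discard all overloaded blocks. For each dangerous support not contained in $Y$, choose one of its variables outside $Y$, and discard the block of that variable if it has one.

Next, while some special support splits at least one but fewer than $\log_2^2n$ of the remaining $d$-blocks, discard those blocks. Each special support is treated at most once. So this step removes at most $N^{d-1}\log_2^2n$ blocks, which is $o(L)$ because $q>d^2$. Finally, discard at most $r$ more $d$-blocks, so that the number of remaining ones is divisible by $r+1$.

Every long support still splits $\Omega(L)$ of the $d$-blocks. Every special support splits none of them or at least $\log_2^2n-r$. Divide these blocks at random into two groups. With positive probability, every long or special support that splits a block splits one in each group. Fix such a division.

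**The formula.** For $i=1,2$, let $\omega_i$ be the disjunction of the negations of $h_{\mathsf t}^{(d)}$ over the blocks of the $i$th group. Then $\omega_1=\omega_2=1$ on strings with long support, and $\omega_1=\omega_2$ on strings with special support.

The number of variables outside $Y$ and the remaining $d$-blocks has the form $(r+1)m+1$. The remaining $r$-blocks cover all but $O(L)$ of these variables, so there are at least $m$ such blocks. Use $m$ of them as the controls of $m$ gates $G$. Join these gates into a binary tree $\Sigma$ through their inputs $u$ and $v$. Place the other $m+1$ variables at its leaves, and call them *free*. They include all leftover variables and all variables of discarded blocks.

We have $\Sigma(\mathbf 0)=0$ and $\Sigma(\mathbf 1)=1$. No control block is overloaded, so (P) gives the following.

- **(Q)** If $z$ has short support and $\Sigma(z)$ equals its majority value, then the support contains no free variable, and no $r$-block contains exactly one of its variables.

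Put $h=H(x,\Sigma,Y,\omega_1,\omega_2)$. This function is read-once, and it equals $f$ when $z$ is constant. For non-constant $z$ we have $f=x$. So it remains to show that the input of $H$ is never exceptional on such a string of $S$.

Suppose that it is. Then the support is short, because exceptional strings have $w\ne11$. The support does not contain $Y$, which excludes $a$ with majority value 1 and $b$ with majority value 0. A member of $E$ with majority value 0 would make the support special while $\omega_1\ne\omega_2$, so this is excluded too. In the remaining cases $\Sigma(z)$ equals the majority value, and (Q) applies.

- If the input is $a$ with majority value 0, or $b$ with majority value 1, then the support misses $Y$ and $\omega_1=\omega_2=0$. Its lowest-numbered variable is not free, so it lies in a block used in $h$. By (P) or by the definition of $\omega_i$, this block contains at least $d$ variables of the support.
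- If the input is in $E$ with majority value 1, then the support has $d-1$ variables in $Y$. It is not contained in $Y$, because some $\omega_i$ equals 1.

In both cases the support is dangerous and not contained in $Y$. By construction it contains a free variable, which contradicts (Q). □

Lemmas 13 and 14 give the order of growth in Theorem 3. We have $d(B)\ge d$ because the negation of $h_{\mathsf t}^{(d)}$ is a projection of $G$. We have $d(B)\le d$ by Lemma 13 and the lower bound in Theorem 2. This completes the proof of Theorem 3.

## 6 Conclusions and open problems

Over every finite basis, large minimal read-many functions have a single form. As a result, $M_B(n)$ is either bounded or at least linear, and we know which bases fall on each side. Its order of growth is determined whenever it is bounded or $d(B)=1$. In the other cases it is determined up to a factor of $O(n)$, and fractional exponents occur within this range.

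These results apply to exact learning. Let $Q_B(n)$ be the number of membership and proper equivalence queries needed to identify a read-once function of $n$ variables over $B$, with no limit on computation. There are $2^{O(n\log n)}$ such functions. The theorem of Hegedűs [7], as stated in [4, section 2], gives
$$M\le Q_B(n)=O(Mn\log n/\log M),$$
where $M$ differs from $M_B(n)$ by at most 1. Hence $Q_B(n)=O(n\log n)$ for all bases in part 1 of Theorem 2. For the other bases $Q_B(n)$ lies between $\Omega(n^{d-1})$ and $O(n^{d+1})$. In particular, $O(n^2)$ queries suffice for every basis of unate functions, whatever its fan-in. For comparison, the polynomial-time algorithm of Bshouty, Hancock, and Hellerstein [2] uses $O(n^{l+2})$ queries.

For monotone bases containing $\&$ and $\vee$, the bound $O(n\log n)$ is optimal, by a standard argument. Let $m$ be a power of two. For all maps $\pi$ from $\{0,\dots,m-1\}$ to itself, consider the read-once functions $\bigvee_k\bigl(y_k\,\&\bigvee_{\pi(i)=k}x_i\bigr)$. Setting $x=\mathbf e_i$ and each $y_k$ to a fixed bit of $k$ reveals that bit of $\pi(i)$. So the Vapnik–Chervonenkis dimension is $\Omega(n\log n)$. By a theorem of Maass and Turán [10], this dimension is a lower bound on $Q_B(n)$ up to a constant factor.

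We have not determined the exact order of $M_B(n)$ for every basis with $d(B)\ge2$. Does $\log M_B(n)/\log n$ always converge? If it does, is the limit rational, and can it be computed from $B$? Which numbers occur as limits? It would also be useful to find the best constants in Theorem 1, since those given by our proof are very large.

## References

1. R. L. Ashenhurst. The decomposition of switching functions. *Annals of the Computation Laboratory of Harvard University* 29, 74–116 (1959)
2. N. H. Bshouty, T. R. Hancock, L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences* 50(3), 521–542 (1995)
3. D. V. Chistikov. Checking tests for read-once functions over arbitrary bases. arXiv:1203.0631 (2012)
4. D. Chistikov, V. Fedorova, A. Voronenko. Certificates of non-membership for classes of read-once functions. *Fundamenta Informaticae* (2014), doi:10.3233/FI-2014-1032
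5. M. Chudnovsky, R. Kim, S. Oum, P. Seymour. Unavoidable induced subgraphs in large graphs with no homogeneous sets. *Journal of Combinatorial Theory, Series B* 118, 1–12 (2016)
6. A. Ehrenfeucht, G. Rozenberg. Primitivity is hereditary for 2-structures. *Theoretical Computer Science* 70(3), 343–358 (1990)
7. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In: Proceedings of COLT 1995, pp. 108–117 (1995)
8. D. V. Kaftan. On the length of a read-many certificate in certain extended elementary bases. *Moscow University Computational Mathematics and Cybernetics* 39 (2015)
9. K. D. Kirichenko. Weakly read-many Boolean functions over non-binary bases. Diskretnaya Matematika i Informatika, Irkutsk University (2000) (in Russian)
10. W. Maass, G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning* 9, 107–145 (1992)
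11. N. A. Peryazev. Weakly read-many functions over the binary basis. Diskretnaya Matematika i Informatika, vol. 4, Irkutsk University (1998) (in Russian)
12. N. A. Peryazev, I. K. Sharankhaev. Criteria for Boolean functions to be repetition-free in pre-elementary bases of rank 3. *Discrete Mathematics and Applications* 15(3), 299–311 (2005)
13. J. H. Schmerl, W. T. Trotter. Critically indecomposable partially ordered sets, graphs, tournaments and other binary relational structures. *Discrete Mathematics* 113, 191–205 (1993)
14. I. K. Sharankhaev. On repetition-free Boolean functions over pre-elementary monotone bases. *Discrete Mathematics and Applications* 19(3), 277–282 (2009)
15. I. K. Sharankhaev. Realization of Boolean functions by repetition-free formulas in a particular base. *Siberian Mathematical Journal* 50(1), 188–192 (2009)
16. V. A. Stetsenko. On almost bad Boolean bases. *Theoretical Computer Science* 136(2), 419–469 (1994)
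17. I. Volkovich. Characterizing arithmetic read-once formulae. arXiv:1408.1995 (2014)
18. A. A. Voronenko. On the Shannon function for read-many certificate length in one base family. *Moscow University Computational Mathematics and Cybernetics* 37(4), 202–204 (2013)
19. A. A. Voronenko, D. V. Kaftan. On the length of a read-many certificate in the basis of all functions of $l$ variables (in Russian). Available at cmc.msu.ru/sites/cmc/files/docs/voronenko_2.pdf
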